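\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Qb}{Q_{\alpha}^{d_\gamma}}
\newcommand{\Qh}{\widehat{Q_{\alpha}^{d_\gamma}}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{Bregman superquantiles. A counting proof of the limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this work, we give a short proof of the theorem of Labopin-Richard, Gamboa, Garivier and Iooss on the consistency and the asymptotic normality of the empirical Bregman superquantile. Chebyshev's inequality, applied to two binomial counts, shows that after a change of scale the estimator is an ordinary sample mean up to a negligible error. Both parts of the theorem, with the explicit variance, then follow from the law of large numbers and the central limit theorem. No result on empirical quantiles is needed, and no integral or variational representation of the estimator.
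\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aim and scope}

The purpose of this article is to simplify the proof of the main result of \cite{LGGI} (Theorem 3.1 there), which describes the large sample behaviour of the Monte Carlo estimator of the Bregman superquantile. Arguments much shorter than the original one can already be drawn from the literature on the expected shortfall (see \cite{BJPZ}, \cite{WZ} and \cite{GWZ}), and it is with these that we compare ours. Section 2 recalls the quantity to be estimated. In Section 3 we state the theorem, discuss the earlier proofs, state the inequality on which the new proof rests and treat two examples. The proofs are gathered in Section 4.

\subsection{Selection by rank and selection by value}

The estimator adds up the observations whose \emph{rank} exceeds $n\alpha$. If it selected those whose \emph{value} exceeds the true $\alpha$-quantile, it would be a sum of independent terms. Take a window of probability $2\delta$ around that quantile, and count the observations to the left of each of its two ends. When both counts are within $n\delta$ of their means, the two selections agree outside the window, and the window holds at most $4n\delta$ observations. Measured from the quantile, each of these has size $O(\delta)$. The two sums thus differ by $O(n\delta^2)$, which is $o(\sqrt n)$ for $\delta=n^{-1/3}$.

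\section{Bregman superquantiles}

In this section we recall the setting of \cite{LGGI}. Let $\gamma$ be strictly convex and differentiable on an open interval $I$. Then $\gamma'$ is an increasing homeomorphism from $I$ onto an open interval $J$. Let $X$ be a random variable with values in $I$ and with a continuous distribution function $F_X$. We write
$$F_X^{-1}(u):=\inf\{x : F_X(x)\geq u\},\qquad Z:=\gamma'(X),\qquad g:=\gamma'\circ F_X^{-1}.$$
The function $g$ is increasing on $]0,1[$, and it is the quantile function $F_Z^{-1}$ of $Z$.

\begin{definition}
Let $0<\alpha<1$ and $\theta:=\E\left(Z\mid X\geq F_X^{-1}(\alpha)\right)$. When $\theta$ is finite, the Bregman superquantile of $X$ at level $\alpha$ is
$$\Qb:=\gamma'^{-1}(\theta).$$
\end{definition}

A finite $\theta$ belongs to $J$, since it is the mean of a variable with values in that interval. For $\gamma(x)=x^2/2$ one recovers the classical superquantile, also called expected shortfall.

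\section{Estimation of the Bregman superquantile}

In this section we state the results and relate them to earlier work.

\subsection{Monte Carlo estimator}

Let $X_{(1)}\leq\dots\leq X_{(n)}$ be the order statistics of $n$ independent copies of $X$. The estimator of \cite{LGGI} is
\begin{equation}\label{estimator}
\Qh:=\gamma'^{-1}(T_n),\qquad\text{where}\quad T_n:=\frac{1}{n(1-\alpha)}\sum_{i=\lfloor n\alpha\rfloor+1}^{n}\gamma'(X_{(i)}).
\end{equation}
The weights in $T_n$ need not add up exactly to $1$, so $T_n$ may fall outside $J$. We extend $\gamma'^{-1}$ outside $J$ by an arbitrary constant, whose choice plays no role.

\subsection{Asymptotics}

We work under the two assumptions of \cite{LGGI}.

\begin{itemize}
\item[\textbf{H1)}] $g\in\mathcal{C}^1(]0,1[)$ and, for some $\epsilon>0$, $g'(t)=O\left((1-t)^{-2+\epsilon}\right)$ as $t\to1^-$.
\item[\textbf{H2)}] $g\in\mathcal{C}^2(]0,1[)$ and, for some $\epsilon>0$, $g''(t)=O\left((1-t)^{-5/2+\epsilon}\right)$ as $t\to1^-$.
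\end{itemize}

\begin{theorem}[Labopin-Richard, Gamboa, Garivier and Iooss]\label{main}
Fix $0<\alpha<1$.
\begin{itemize}
\item[i)] If \textbf{H1} holds, then $\Qh\to\Qb$ in probability.
\item[ii)] If \textbf{H2} holds, then
$$\sqrt n\left(\Qh-\Qb\right)\Longrightarrow\mathcal{N}\left(0,\frac{\sigma_\gamma^2}{\gamma''\big(\Qb\big)^2(1-\alpha)^2}\right),$$
where
\begin{equation}\label{variance}
\sigma_\gamma^2:=\int_\alpha^1\!\!\int_\alpha^1\big(\min(x,y)-xy\big)\,g'(x)g'(y)\,dx\,dy.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{reading}
In \cite{LGGI} the theorem is stated for $\alpha>1/2$, and $g'$ is written as $1/(f_Z\circ F_Z^{-1})$ with $f_Z=F_Z'$. This is the same function, because $F_Z$ is the inverse of $g$ (read $f_Z(g(t))=+\infty$ when $g'(t)=0$).

Here as in \cite{LGGI}, part ii) divides by $\gamma''(\Qb)$, and so presupposes that this number exists and is not zero. We use nothing else about $\gamma''$. Section \ref{degenerate} shows that this tacit condition cannot be dropped.
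\end{remark}

The proof in \cite{LGGI} expands each order statistic by Taylor's formula, bounds the remainders through Beta integrals, and applies the Lindeberg--Feller theorem to a triangular array. The shortest proof known to us is that of Wei and Zitikis \cite[Section 3]{WZ} for the classical superquantile, applied to $Z$ (see also \cite{BJPZ}, \cite{DM} and \cite{GWZ}). Let $F_n$ be the empirical distribution function of the $Z_i=\gamma'(X_i)$, and let $q=g(\alpha)$. On that route the reduction to a sample mean has three ingredients:
\begin{itemize}
\item[a)] the inequality
$$0\leq(1-\alpha)q+\frac1n\sum_{i=1}^n(Z_i-q)_+-\int_\alpha^1F_n^{-1}(u)\,du\leq\big(F_n(q)-\alpha\big)\big(q-F_n^{-1}(\alpha)\big),$$
which is obtained by converting integrated quantiles into integrated distribution functions, or else from the minimization formula of \cite{RU};
\item[b)] the consistency of the empirical quantile $F_n^{-1}(\alpha)$;
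\item[c)] the tightness of $\sqrt n\,(F_n(q)-\alpha)$.
\end{itemize}
A random boundary term must then be removed to pass from the integral to the sum in \eqref{estimator}.

Now the textbook proof of b) controls two binomial counts, one on each side of the quantile (see \cite[Section 2.3]{Serfling}). Our observation is that this control is already enough for the whole reduction, because it bounds both the size and the number of the wrongly selected terms. Hence a) and c) can be dropped, b) need not be quoted, and the boundary term becomes deterministic. The outcome is the following inequality, which requires no smoothness and no moment.

\begin{proposition}\label{count}
Let $0<\alpha<1$, let $g$ be any nondecreasing real function on $]0,1[$, and let $U_1,\dots,U_n$ be independent and uniform on $]0,1[$. Put $q:=g(\alpha)$, $Y_i:=(g(U_i)-q)_+$ and
$$R_n:=\frac1n\sum_{i=\lfloor n\alpha\rfloor+1}^{n}g(U_{(i)})-(1-\alpha)q-\frac1n\sum_{i=1}^nY_i.$$
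If $0<\delta<\min(\alpha,1-\alpha)$, then with probability at least $1-1/(2n\delta^2)$,
$$|R_n|\leq4\delta\,\big(g(\alpha+\delta)-g(\alpha-\delta)\big)+\frac{|q|}{n}.$$
\end{proposition}

The devices behind this proposition are classical. A trimmed sum is commonly compared with a sum of independent Winsorized variables such as $q+Y_i$: see \cite{GH}, and \cite{Stigler} for the limit law of the trimmed mean. Shrinking windows around a quantile go back at least to Bahadur \cite{Bahadur}, and Chen \cite{Chen} localizes in this way for the expected shortfall of a mixing sequence. We claim only the shortcut described above.

\begin{remark}
The brevity of the proof does not come from the smoothness in \textbf{H1} and \textbf{H2}. Take $\delta=c/\sqrt n$ in Proposition \ref{count}, and let first $n$, then $c$, tend to infinity. In probability, $R_n\to0$ for every $g$, $\sqrt nR_n\to0$ if $g$ is continuous at $\alpha$, and $nR_n$ is bounded if $g$ is differentiable at $\alpha$. Steps 2 and 3 of Section \ref{proofmain} then give i) as soon as $\E Y_1<\infty$. They give ii), with $\Var Y_1$ in place of $\sigma_\gamma^2$, as soon as $\E Y_1^2<\infty$ and $g$ is continuous at $\alpha$. For continuous distributions these are the conditions of \cite[Corollaries 3.2 and 3.3]{WZ}.
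\end{remark}

\subsection{Examples}

\subsubsection{Pareto distribution}

Let $F_X^{-1}(t)=(1-t)^{-1/a}$ with $a>0$, and $\gamma(x)=x\ln x-x+1$. Then $g''(t)=a^{-1}(1-t)^{-2}$, so \textbf{H2} holds. We show below that $\sigma_\gamma^2=\Var Y_1$, which spares us the double integral. Indeed $Z=\ln X$ is exponential with rate $a$, so $Y_1$ vanishes with probability $\alpha$ and is otherwise exponential with rate $a$. Therefore $\sigma_\gamma^2=(1-\alpha^2)/a^2$, $\Qb=(e/(1-\alpha))^{1/a}$, and
$$\sqrt n\left(\Qh\big/\Qb-1\right)\Longrightarrow\mathcal{N}\left(0,\frac{1+\alpha}{a^2(1-\alpha)}\right).$$

\subsubsection{A degenerate change of scale}\label{degenerate}

Let $\gamma(x)=x^4/4$, and let $X$ be the real cube root of $U-(1+\alpha)/2$, with $U$ uniform on $]0,1[$. Then $g$ is affine and \textbf{H2} holds, but $\theta=\Qb=0$ and $\gamma''(0)=0$. By \eqref{cltT} below, $n^{1/6}\Qh=(\sqrt n\,T_n)^{1/3}$ converges in law to the cube root of a nondegenerate Gaussian variable. So there is no limit law at rate $\sqrt n$, and the tacit condition of Remark \ref{reading} is needed.

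\section{Proofs}

\subsection{Mathematical tools}

We use Chebyshev's inequality, Tonelli's theorem, Slutsky's lemma, the weak law of large numbers for i.i.d.\ integrable variables, and the central limit theorem for i.i.d.\ square integrable variables. We also use the fact that $F_X^{-1}(U)$ has the law of $X$ when $U$ is uniform on $]0,1[$.

\subsection{Proof of Proposition \ref{count}: the counting inequality}

\begin{proof}
Since $g$ is nondecreasing, $Y_i=(g(U_i)-q)\ind_{U_i>\alpha}$. Exactly $n-\lfloor n\alpha\rfloor$ ranks exceed $n\alpha$, so
\begin{equation}\label{difference}
nR_n=\sum_{i=1}^n\big(g(U_{(i)})-q\big)\big(\ind_{i>n\alpha}-\ind_{U_{(i)}>\alpha}\big)+(n\alpha-\lfloor n\alpha\rfloor)\,q.
\end{equation}
The counts $N_\pm:=\#\{i:U_i\leq\alpha\pm\delta\}$ are binomial, with means $n(\alpha\pm\delta)$ and variances at most $n/4$. By Chebyshev's inequality, with probability at least $1-1/(2n\delta^2)$ both lie within $n\delta$ of their means, that is,
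$$n\alpha-2n\delta\leq N_-\leq n\alpha\leq N_+\leq n\alpha+2n\delta.$$
On this event the two indicators in \eqref{difference} are both $0$ for $i\leq N_-$ and both $1$ for $i>N_+$. There remain $N_+-N_-\leq4n\delta$ terms. Each has $|U_{(i)}-\alpha|\leq\delta$, hence absolute value at most $g(\alpha+\delta)-g(\alpha-\delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}: consistency and asymptotic normality}\label{proofmain}

\begin{proof}
The assertions depend only on the law of the sample, so we take $X_i=F_X^{-1}(U_i)$. Then $\gamma'(X_{(i)})=g(U_{(i)})$. We keep the notation of Proposition \ref{count}.

\medskip
\noindent\textbf{Step 1: The moments of $Y_1$.}
Under either assumption, $g'\geq0$ and $Y_1=\int_\alpha^1g'(x)\ind_{U_1>x}\,dx$. By Tonelli's theorem,
$$\E Y_1=\int_\alpha^1(1-x)g'(x)\,dx,\qquad\E Y_1^2=\int_\alpha^1\!\!\int_\alpha^1\big(1-\max(x,y)\big)g'(x)g'(y)\,dx\,dy.$$
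Under \textbf{H1} the first integral is finite. Under \textbf{H2}, where we may assume $\epsilon<1$, one integration gives $g'(x)=O\left((1-x)^{-3/2+\epsilon}\right)$. As $1-\max(x,y)\leq\sqrt{1-x}\,\sqrt{1-y}$, both integrals are then finite. Moreover $\Var Y_1=\sigma_\gamma^2$, by \eqref{variance} and the identity
$$1-\max(x,y)-(1-x)(1-y)=\min(x,y)-xy.$$

\medskip
\noindent\textbf{Step 2: Reduction to a sample mean.}
The event $\{X_1\geq F_X^{-1}(\alpha)\}$ contains $\{U_1>\alpha\}$, and both have probability $1-\alpha$ because $F_X$ is continuous. Hence $\theta=q+\E Y_1/(1-\alpha)$, which is finite, and
$$(1-\alpha)(T_n-\theta)=\frac1n\sum_{i=1}^n(Y_i-\E Y_1)+R_n.$$
Apply Proposition \ref{count} with $\delta=n^{-1/3}$. Since $g$ is differentiable at $\alpha$, there is a constant $C$ such that $\P(|R_n|>Cn^{-2/3})\leq n^{-1/3}/2$ for large $n$. Thus $\sqrt nR_n\to0$ in probability. Under either assumption, the law of large numbers now gives $T_n\to\theta$ in probability. Under \textbf{H2}, the central limit theorem and Slutsky's lemma give
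\begin{equation}\label{cltT}
\sqrt n\,(T_n-\theta)\Longrightarrow\mathcal{N}\left(0,\frac{\sigma_\gamma^2}{(1-\alpha)^2}\right).
\end{equation}

\medskip
\noindent\textbf{Step 3: Back to the original scale.}
The map $\gamma'^{-1}$ is continuous at $\theta$, which proves i). In ii) it has derivative $1/\gamma''(\Qb)$ at $\theta$. Therefore $\Qh-\Qb=\rho(T_n)(T_n-\theta)$ for a function $\rho$ that is continuous at $\theta$, with $\rho(\theta)=1/\gamma''(\Qb)$. Part ii) follows from \eqref{cltT} and Slutsky's lemma.
\end{proof}

\section{Conclusion}

The limit theorem of \cite{LGGI} reduces to the limit theorems for a sample mean by counting the observations in one window. This also separates the roles of the assumptions. The regularity of $g$ at the single point $\alpha$ makes the error negligible, while the growth conditions at $1$ serve only to provide one or two moments of the excess $(Z-q)_+$. The double integral in the theorem is the variance of that excess.

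\end{document}
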